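\documentclass[prb,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}
\begin{document}

\title{An elementary proof of the supersymmetric Pfaff--KP equation for $\beta=1$ replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Pfaff--KP recursion found by Vidal and Kanzieper for the fermionic and bosonic replica partition functions of the Gaussian orthogonal ensemble is proved, for every integer number of replicas, without integrable hierarchies or Virasoro constraints. It follows from two linear relations whose coefficients are built from the $\beta=2$ replica partition functions. For fermions, these relations are expansions of a five-diagonal Pfaffian. For bosons, they are contiguous relations for a one-dimensional integral, to which the bosonic partition function is reduced.
\end{abstract}

\maketitle

{\it Introduction.}---A replica field theory encodes the spectral correlations of a disordered system in a sequence of partition functions labelled by an integer $n$, positive for fermions and negative for bosons. In the random matrix limit, neighbouring members of this sequence are tied together by exact equations. At $\beta=2$ the link is the Toda lattice. Kanzieper \cite{K02} used it to treat fermionic replicas exactly, and Splittorff and Verbaarschot \cite{SV} joined the two signs of $n$ into one lattice.

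For the Gaussian orthogonal ensemble (GOE, $\beta=1$), the corresponding equation is the main result of Vidal and Kanzieper \cite{VK}. Their derivation deforms the partition functions by infinitely many times and invokes the Pfaff--KP hierarchy of Adler and van Moerbeke \cite{AvM01}. Three Virasoro constraints then remove the extra times from a combination of two Pfaff--KP equations. This last calculation is long, and Ref.~\cite{VK} defers it. The same method had earlier given fourth-order recursions for integrals over compact Grassmannians \cite{AvM04}. We know of no other derivation of the equation of Ref.~\cite{VK}.

Here we give a short proof with every calculation displayed. The point is that the nonlinear equation follows from two {\it linear} relations, which have the same form for fermions and bosons. Beyond calculus and linear algebra, we use only de Bruijn's integration formula and the eigenvalue density of a real Wishart matrix.

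The ingredients have precedents. Expanding a skew product in $\beta=2$ orthogonal polynomials, so that its matrix becomes banded, is an idea of Br\'ezin and Neuberger \cite{BN}, developed by Adler, Forrester, Nagao and van Moerbeke \cite{AvM02,AFNvM}. Closest to our fermionic step is the work of Fyodorov \cite{F26}, who treats a cubic potential in this way and obtains a three-term Pfaffian recursion and a formula for the logarithmic derivative. The $\beta=2$ identities that we need are known \cite{SV,BCE}, and we reprove them. The bosonic integral goes back to Fyodorov and Keating \cite{FK}; its reduction to one dimension is an instance of the dualities for negative powers of characteristic polynomials reviewed in Ref.~\cite{Fo25}. Our contribution is the single linear system valid for all integers $n$, and the deduction of the Pfaff--KP equation from it.

{\it Replica partition functions and the main result.}---Let $\omega$ be the energy difference in units of the mean level spacing, and put $x=-i\pi\omega$. As in Ref.~\cite{VK}, define $z_0=1$ and, for $m\ge1$ and ${\rm Re}\,x>0$,
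\begin{align}
z_m&=c_m^{(+)}\int_{[-1,1]^m}\Delta({\bm\lambda})^4\prod_{j=1}^m(1-\lambda_j^2)\,e^{x\lambda_j}\,d\lambda_j,\label{zf}\\
z_{-m}&=c_m^{(-)}\int_{[1,\infty)^{2m}}|\Delta({\bm\lambda})|\prod_{j=1}^{2m}\frac{e^{-x\lambda_j/2}\,d\lambda_j}{\sqrt{\lambda_j^2-1}}.\label{zb}
\end{align}
Here $\Delta({\bm\lambda})=\prod_{i<j}(\lambda_j-\lambda_i)$ and, with $G$ the Barnes function,
\begin{align}
c_m^{(+)}&=\frac{(2\pi)^mG(\frac12)\,\Gamma(m+\frac12)}{2^{4m^2}\,m!\,G(2m+\frac32)}\prod_{j=1}^m\frac{\Gamma(2m+2j)}{\Gamma(2j)^3},\label{cf}\\
c_m^{(-)}&=\frac{\pi^m}{2^{2m^2}(2m)!\,\prod_{j=1}^{2m}\Gamma(j/2)^2}.\label{cb}
\end{align}
We take these integrals as definitions; their origin in the large-matrix limit of the GOE plays no role below. The statement to be proved is Eq.~(16) of Ref.~\cite{VK}.

\begin{widetext}
{\bf Theorem.} {\it Each $z_n$ continues holomorphically to $\mathbb C\setminus(-\infty,0]$. For every $n\in\mathbb Z$, the functions $\hat z_n(\omega)=z_n(-i\pi\omega)$ satisfy
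\begin{multline}
\left(\partial_\omega^3-\frac{2n}{\omega}\,\partial_\omega^2+\frac{2n}{\omega^2}\,\partial_\omega\right)\log\hat z_n
+2\left(\partial_\omega\log\hat z_n\right)\left(\partial_\omega^2\log\hat z_n\right)\\
=\pi^4n^2(2n+1)\,\omega\,\frac{\hat z_{n-1}\,\hat z_{n+1}}{\hat z_n^2}
\left(4n+\omega\,\partial_\omega\log\frac{\hat z_{n+1}}{\hat z_{n-1}}\right)\label{main}
\end{multline}
as an identity of meromorphic functions. This covers ${\rm Im}\,\omega>0$ and the boundary values $\omega+i0$ at real $\omega\ne0$.}
\end{widetext}

To state the linear relations, take $x>0$ and let a prime denote $d/dx$. Let $p_k(\lambda)$ be the monic orthogonal polynomials for
\[
(q,r)=\int_{-1}^1q(\lambda)\,r(\lambda)\,e^{x\lambda}\,d\lambda,
\]
and put $h_k=(p_k,p_k)$. The $\beta=2$ replica partition functions \cite{SV} are, in a convenient normalization,
\[
\zeta_k=\prod_{j=0}^{k-1}\frac{h_j}{(j!)^2}\quad(k\ge0),\qquad
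\zeta_k=\frac{e^{kx}}{x^{k^2}}\quad(k\le0).
\]
For $k\in\mathbb Z$, set
\begin{gather*}
g_k=\frac{\zeta_{k+1}}{\zeta_k},\qquad \sigma_k=\frac{\zeta_k'}{\zeta_k},\qquad a_k=k^2\frac{g_k}{g_{k-1}},\\
b_k=\frac{g_k'}{g_k}=\sigma_{k+1}-\sigma_k,\qquad d_k=b_{k-1}+b_k+\frac{2k}{x}.
\end{gather*}
On the GOE side, set $f_n=z_n'/z_n$ and
\begin{equation}
u_n=4n^2xg_{2n}\frac{z_{n-1}}{z_n},\qquad v_n=\frac{1}{xg_{2n+1}}\frac{z_{n+1}}{z_n}.\label{uv}
\end{equation}
All denominators are positive for $x>0$. We shall show that, for every $n\in\mathbb Z$,
\begin{equation}
2f_n=\sigma_{2n}+u_n,\qquad u_n+v_n=d_{2n+1}.\label{lin}
\end{equation}
Multiplied by $z_n$, these are linear relations among $z_n'$, $z_n$ and $z_{n\pm1}$.

Before turning to the proof, we note how it meets the two-point function. Equation~(\ref{fu}) below can be written as $f_n'=n^2K_n$, where
\[
K_n=\frac{g_{2n}}{g_{2n-1}}+xg_{2n}\frac{z_{n-1}}{z_n}\Big(2b_{2n}+\frac{4n}{x}-u_n\Big).
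\]
Let $S=\sin(\pi\omega)/(\pi\omega)$. Then $g_0=2S$ and $g_{-1}=xe^x$, while Eq.~(\ref{closed}) gives $2xz_{-1}=\int_1^\infty e^{-xt}dt/t$. Continuing to real $\omega>0$, we find
\[
\tfrac12\,{\rm Re}\,K_0=-S^2-\frac{dS}{d\omega}\int_\omega^\infty S(t)\,dt,
\]
which is the connected GOE two-point function. Interpreting $K_0$ as the replica limit of $f_n'/n^2$ requires a continuation to real $n$. Such a continuation is assumed in Ref.~\cite{VK}; it is not part of the Theorem, and we do not justify it.

{\it Proof of the Pfaff--KP equation.}---There are four steps. The first records two $\beta=2$ identities. The next two prove Eq.~(\ref{lin}) for $n\ge0$ and for $n<0$, and the last deduces Eq.~(\ref{main}). We keep $x>0$ until the end. A dot denotes $\partial/\partial\lambda$.

{\it (i)}---We claim that, for all $k\in\mathbb Z$,
\begin{equation}
\sigma_k'=a_k,\qquad x^2a_kd_k=2k\sigma_k.\label{two}
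\end{equation}
At $k=0$ both sides of each identity vanish. For $k<0$ we have $g_k=e^xx^{-2k-1}$, so
\begin{equation}
\sigma_k=k-\frac{k^2}{x},\quad a_k=\frac{k^2}{x^2},\quad d_k=2-\frac{2k}{x},\label{neg}
\end{equation}
and the claim is immediate.

For $k\ge0$, write $p_k=\lambda^k-s_k\lambda^{k-1}+\cdots$, with $s_0=0$. Since $p_k'$ has degree less than $k$,
\[
b_kh_k=h_k'=(\lambda p_k,p_k)=(s_{k+1}-s_k)h_k.
\]
Hence $s_k=\sigma_k$. Now let $k\ge1$. Differentiating $(p_k,p_{k-1})=0$ gives $\sigma_k'=h_k/h_{k-1}=a_k$.

For the second identity, consider the boundary term
\[
B(q)=q(1)e^x-q(-1)e^{-x}=(\dot q+xq,1).
\]
Its first expression shows that, for any $q$ and $r$,
\[
B(q^2)B(\lambda r^2)+B(\lambda q^2)B(r^2)=2B(qr)B(\lambda qr).
\]
Its second expression, together with $\lambda\dot p_k=kp_k+\sigma_kp_{k-1}+\cdots$, gives
\begin{align*}
B(p_j^2)&=xh_j,\\
B(\lambda p_j^2)&=(2j+1+xb_j)h_j,\\
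B(p_kp_{k-1})&=kh_{k-1},\\
B(\lambda p_kp_{k-1})&=(\sigma_k+xa_k)h_{k-1}.
\end{align*}
Take $q=p_k$, $r=p_{k-1}$ and divide by $h_{k-1}^2$. The result is $xa_k(2k+xd_k)=2k(\sigma_k+xa_k)$, which proves Eq.~(\ref{two}).

{\it (ii)}---Let $n\ge0$. Put $w=(1-\lambda^2)e^{x\lambda}$ and
\[
\{q,r\}=\int_{-1}^1(q\dot r-\dot qr)\,w\,d\lambda.
\]
As $w(\pm1)=0$, integration by parts gives $\{q,r\}=(Dq,r)$, where $Dq=(\lambda^2-1)(2\dot q+xq)+2\lambda q$. Comparing the two leading coefficients, we get $Dp_{k-1}=xp_{k+1}+xd_kp_k+\cdots$. Therefore
\begin{equation}
\{p_{k-1},p_k\}=xd_kh_k,\qquad\{p_{k-2},p_k\}=xh_k,\label{band}
\end{equation}
and $\{p_j,p_k\}=0$ for $j<k-2$.

Let $P(q_1,\dots,q_{2n})$ be the Pfaffian of the matrix $\{q_i,q_j\}$. De Bruijn's formula \cite{dB} states that it equals
\[
\frac1{n!}\int_{[-1,1]^n}\det\big[q_i(\lambda_j),\,\dot q_i(\lambda_j)\big]_{\substack{i\le2n\\ j\le n}}\prod_{j=1}^nw(\lambda_j)\,d\lambda_j.
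\]
For the monomials $1,\lambda,\dots,\lambda^{2n-1}$, the determinant is the confluent Vandermonde determinant $\Delta({\bm\lambda})^4$. Raising the top power of a Vandermonde determinant by one multiplies it by the sum of its variables, here $2\sum_j\lambda_j$. Thus, with $\gamma_n=n!\,c_n^{(+)}$, $\gamma_0=1$ and $\tau_n=z_n/\gamma_n$, row operations give for $n\ge1$
\begin{align*}
P(p_0,\dots,p_{2n-2},p_{2n-1})&=\tau_n,\\
P(p_0,\dots,p_{2n-2},p_{2n})&=2\tau_n'-\sigma_{2n}\tau_n.
\end{align*}
Expand the second Pfaffian along its last column, where by Eq.~(\ref{band}) only one entry survives. Then do the same for $\tau_{n+1}$, where two entries survive and their minors are the two Pfaffians just displayed. This yields
\begin{align}
2\tau_n'-\sigma_{2n}\tau_n&=xh_{2n}\tau_{n-1},\label{pf1}\\
\tau_{n+1}&=xh_{2n+1}\big(d_{2n+1}\tau_n-xh_{2n}\tau_{n-1}\big).\label{pf2}
\end{align}
Both also hold at $n=0$ with $\tau_{-1}=0$, since $\tau_0=1$ and $\tau_1=\{p_0,p_1\}$.

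It remains to match the constants. Equation~(\ref{cf}), the rule $G(s+1)=\Gamma(s)G(s)$ and the duplication formula give
\begin{align*}
\frac{\gamma_{n+1}}{\gamma_n}
&=\frac{\pi(2n+1)\,\Gamma(4n+2)\,\Gamma(4n+4)}{2^{8n+4}\,\Gamma(2n+\frac32)\,\Gamma(2n+\frac52)\,\Gamma(2n+2)^4}\\
&=\frac1{[(2n+1)!]^2}.
\end{align*}
Since $g_k=h_k/(k!)^2$, the definitions (\ref{uv}) become $u_n=xh_{2n}\tau_{n-1}/\tau_n$ and $v_n=\tau_{n+1}/(xh_{2n+1}\tau_n)$. So Eqs.~(\ref{pf1}) and (\ref{pf2}) are exactly Eq.~(\ref{lin}).

{\it (iii)}---Let $n=-m<0$. Let $X$ be a real $2m\times2m$ matrix with density proportional to $e^{-{\rm Tr}\,X^TX}$. The unordered eigenvalues $t_j$ of $X^TX$ have the probability density \cite{Mu}
\[
\frac{\pi^m}{(2m)!\prod_{j=1}^{2m}\Gamma(j/2)^2}\;|\Delta({\bm t})|\prod_{j=1}^{2m}t_j^{-1/2}e^{-t_j}.
\]
The constant is $2^{2m^2}c_m^{(-)}$. Substituting $\lambda_j=1+2t_j/x$ in Eq.~(\ref{zb}) therefore gives
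\begin{equation}
z_{-m}=2^{-m}e^{-mx}x^{-2m^2}y_m,\label{closed}
\end{equation}
where $y_m=\langle\det(1+X^TX/x)^{-1/2}\rangle$. We also set $y_0=1$.

Write the inverse square root as a Gaussian integral over $\xi\in\mathbb R^{2m}$. For fixed $\xi$, the $2m$ components of $X\xi$ are independent centred Gaussians of variance $|\xi|^2/2$. Hence
\begin{align}
y_m&=\pi^{-m}\int e^{-|\xi|^2}\big\langle e^{-|X\xi|^2/x}\big\rangle\,d\xi\nonumber\\
&=\pi^{-m}\int e^{-|\xi|^2}\big(1+|\xi|^2/x\big)^{-m}\,d\xi\nonumber\\
&=\frac1{\Gamma(m)}\int_0^\infty\phi^me^{-t}\,\frac{dt}{t},\qquad\phi=\frac{t}{1+t/x}.\label{y}
\end{align}
(This is $x^mU(m,1,x)$, with $U$ the Tricomi function.) By Eqs.~(\ref{uv}), (\ref{neg}) and (\ref{closed}), we have $2f_n-\sigma_{2n}=2y_m'/y_m$, $u_n=2m^2y_{m+1}/(x^2y_m)$ and $v_n=2y_{m-1}/y_m$. So Eq.~(\ref{lin}) amounts to
\begin{gather}
y_m'=\frac{m^2}{x^2}\,y_{m+1},\label{y1}\\
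y_{m-1}+\frac{m^2}{x^2}\,y_{m+1}=\Big(1+\frac{2m-1}{x}\Big)y_m.\label{y2}
\end{gather}
The first follows from $\partial_x\phi=\phi^2/x^2$. For the second, use $\phi/t=1-\phi/x$ and $t\,\partial_t\phi=\phi(1-\phi/x)$ to get
\begin{multline*}
te^t\,\partial_t\big(e^{-t}\phi^m/t\big)=(m-1)\phi^{m-1}\\
-\Big(1+\frac{2m-1}{x}\Big)\phi^m+\frac{m}{x^2}\,\phi^{m+1}.
\end{multline*}
Integrate against $e^{-t}dt/[t\,\Gamma(m)]$. For $m\ge2$ the left side gives $0$, and the first term on the right gives $y_{m-1}$. For $m=1$ that term is absent, and the left side gives $-1=-y_0$. In both cases Eq.~(\ref{y2}) follows.

{\it (iv)}---Equation~(\ref{lin}) now holds for all $n\in\mathbb Z$. Together with Eq.~(\ref{uv}), it implies
\begin{equation}
\begin{gathered}
2(f_{n+1}-f_n)=u_{n+1}+v_n-\frac{2(2n+1)}{x},\\
u_nv_{n-1}=a_{2n}.
\end{gathered}\label{step}
\end{equation}
Both sides of Eq.~(\ref{main}) vanish at $n=0$. Fix $n\ne0$, put $k=2n$, and write $f,u,v$ for $f_n,u_n,v_n$. Divided by $(-i\pi)^3$, Eq.~(\ref{main}) reads $L=R$, where
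\begin{align*}
L&=f''-\frac kxf'+\frac k{x^2}f+2ff',\\
R&=\frac{k^2(k+1)}4\,x\,\frac{z_{n-1}z_{n+1}}{z_n^2}\big[2k+x(f_{n+1}-f_{n-1})\big].
\end{align*}
We show that both are equal to $\sigma_{k+1}f'+a_{k+1}u/2$.

Let $\mu=b_k+k/x$ and $\nu=b_{k+1}+(k+2)/x$, so that $\mu+\nu=d_{k+1}=u+v$. Take logarithmic derivatives in Eq.~(\ref{uv}) and use Eq.~(\ref{step}):
\[
2u'=u(2\mu-u)-a_k,\qquad2v'=a_{k+2}-v(2\nu-v).
\]
By Eq.~(\ref{lin}), $2f=\sigma_k+u=\sigma_{k+2}+2(k+1)/x-v$. Differentiating each form gives
\begin{align}
4f'&=a_k+u(2\mu-u),\label{fu}\\
4f'+4(k+1)/x^2&=a_{k+2}+v(2\nu-v).\label{fv}
\end{align}

To find $L$, differentiate Eq.~(\ref{fu}), using $a_k'=a_k(b_k-b_{k-1})$, $\mu'=a_{k+1}-a_k-k/x^2$ and $u'=2f'-a_k$:
\begin{align*}
4f''&=4(\mu-u)f'-a_kd_k+2u\,(a_{k+1}-k/x^2)\\
&=4(\mu-u)f'-4kf/x^2+2a_{k+1}u.
\end{align*}
The second line uses Eq.~(\ref{two}) and $\sigma_k+u=2f$. Since $\mu-u=\sigma_{k+1}+k/x-2f$, this says that $L=\sigma_{k+1}f'+a_{k+1}u/2$.

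To find $R$, note that its square bracket equals $x(v_{n-1}+u+v+u_{n+1})/2$ by Eq.~(\ref{step}). Also, $a_{k+1}uv=k^2(k+1)^2z_{n-1}z_{n+1}/z_n^2$ by Eq.~(\ref{uv}). As $k+1$ is odd, we may divide by it:
\[
R=\frac{x^2a_{k+1}}{8(k+1)}\big[va_k+ua_{k+2}+uv(u+v)\big].
\]
Adding $v$ times Eq.~(\ref{fu}) to $u$ times Eq.~(\ref{fv}) shows that the last bracket is $4d_{k+1}f'+4(k+1)u/x^2$. By Eq.~(\ref{two}), $R=\sigma_{k+1}f'+a_{k+1}u/2=L$.

This proves Eq.~(\ref{main}) for $x>0$. The integral (\ref{zf}) is entire in $x$. The integral (\ref{zb}) is holomorphic for ${\rm Re}\,x>0$, and Eqs.~(\ref{closed}) and (\ref{y}) continue it to $\mathbb C\setminus(-\infty,0]$. The identity theorem completes the proof. $\square$

{\it Conclusions.}---For every integer $n$, the Pfaff--KP equation of the GOE replica theory follows from the linear relations (\ref{lin}) by eliminating the $\beta=2$ partition functions. Fermions and bosons obey the same nonlinear equation because they obey the same linear system, over the two branches of the $\beta=2$ Toda lattice. The argument never deforms the integrals, and so makes no statement about the higher flows of the hierarchy. Whether Eq.~(\ref{lin}) can help to justify the continuation to real $n$ remains open.

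\end{document}
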